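\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\cA{\mathcal{A}}\def\dd{\mathrm{d}}

\title{Contextual Bandits with Second-Hand Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For contextual bandits with $N$ stochastic experts and gap $\Delta$, Sen, Shanmugam, Sharma and Shakkottai obtain regret of order $1/\Delta$, up to logarithms, when \emph{every} pair of experts has bounded chi-square divergence or bounded log-divergence. We determine how far this hypothesis can be weakened. Suppose that each expert is only known to be within chi-square measure $\sigma^2$ of one reference expert, in both directions. For small $\Delta$ and large $N$ and $T$, the optimal regret is then $\Theta((\sigma^2/\Delta)^{3/2}\log N)$, and the gap-free rate is $T^{3/5}$. If the divergence is bounded on the edges of a graph, the exponent of $1/\Delta$ is $2^d-2^{-d}$ for radius $d$ and $2^d-1$ for diameter $d$. The log-divergence behaves differently: a bound $M$ on the edges gives $\Theta(M^d\log N/\Delta)$ in both cases. These rates are tight up to factors depending only on $d$, and one parameter-free algorithm attains them. We also characterize the minimax regret, up to logarithmic factors and a constant rescaling of the gap, for an arbitrary matrix of pairwise bounds in $[2,\infty]$.
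\end{abstract}

\section{Introduction}
A recommendation system often has many trained models and must find the best one while serving users. When the models are randomized, a reward observed under one of them can be reweighted to evaluate another. Sen et al.~\cite{sen18} formalized this as \emph{contextual bandits with stochastic experts}, and call the sharing of samples \emph{information leakage}.

Their algorithm D-UCB uses a matrix of pairwise divergences, either the chi-square measures $\sigma_{ij}^2$ or the log-divergences $M_{ij}$. Its guarantees depend only on the largest entry of that matrix, so a single distant pair of experts makes them vacuous.

Often only some pairs are known to be close. The experts may be fine-tuned versions of one base model, or each may come from its predecessor by a small update. Two experts are then related through intermediaries, and they may be far from each other. For example, if three experts give an arm the probabilities $\epsilon$, $\epsilon^2$ and $\epsilon^4$, consecutive experts can have bounded chi-square divergence, while the first has divergence of order $\epsilon^{-2}$ from the third. Some information still passes from one end to the other. We call this \emph{second-hand leakage}, and we ask what regret it permits.

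\subsection{Main Contributions}
We make three contributions.

{\bf $(i)$ (Tight Rates for Chi-Square Leakage):} The $1/\Delta$ rate is lost with a single intermediary. With one reference expert the optimal dependence on the gap is $\Delta^{-3/2}$. This is worse than the all-pairs rate and better than the $\Delta^{-2}$ obtained by exploring with the reference. Theorem~\ref{thm:chi} gives matching upper and lower bounds for every radius and diameter, including the dependence on $\sigma$ and $\log N$. The upper bounds do not grow with the horizon.

{\bf $(ii)$ (A Separation Between the Two Divergences):} Since $\sigma^2_{ij}\le M_{ij}$, the log-divergence may seem redundant. Theorem~\ref{thm:log} shows that it has a real advantage: it preserves the $1/\Delta$ rate through any bounded number of intermediaries. The optimal dependence on $\Delta$, for fixed divergence bounds and many experts, is as follows.
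\begin{center}
\begin{tabular}{l|cccc}
 & all pairs & one reference & radius $d$ & diameter $d$\\ \hline
chi-square & $\Delta^{-1}$ & $\Delta^{-3/2}$ & $\Delta^{-(2^d-2^{-d})}$ & $\Delta^{-(2^d-1)}$\\
log-divergence & $\Delta^{-1}$ & $\Delta^{-1}$ & $\Delta^{-1}$ & $\Delta^{-1}$
\end{tabular}
\end{center}

{\bf $(iii)$ (Arbitrary Divergence Matrices):} Theorem~\ref{thm:matrix} identifies, up to logarithms, the best guarantee that can be stated in terms of the matrix that D-UCB uses. The matrix may be asymmetric and may have infinite entries. One consequence is that a star with $N$ vertices behaves like a bandit with about $N^{1/3}$ arms when $\sigma$ is constant and the gap is small.

\section{Related Work}
Bandits with expert advice were introduced in~\cite{auer02}. With $K$ arms the adversarial minimax regret is $\Theta(\sqrt{KT\log(N/K)})$~\cite{chase25}. Bounds in terms of pairwise divergences were given in~\cite{sen18}, using the log-divergence of~\cite{sen17}. The setting was later studied under the name \emph{mediator feedback}~\cite{papini19,metelli21}. Horizon-independent regret is known when all pairwise divergences are bounded~\cite{metelli21,sharma21}. Metelli et al.~\cite{metelli21} also prove lower bounds for two policies. They leave open what can be gained when some, but not all, of the divergences are finite. Theorem~\ref{thm:matrix} answers this in the minimax sense.

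The closest general upper bounds use the chi-square \emph{capacity} $\mathcal C$ of the class. Eldowa et al.~\cite{eldowa24} prove regret $O(\sqrt{\mathcal CT\log N})$ and $O(\mathcal C\log T\log(NT)/\Delta)$, with nearly matching worst-case lower bounds for certain families. They also note that the chi-square measure never exceeds the log-divergence. Refinements appear in~\cite{cb24}, and related average-case coverage conditions in~\cite{amortila24}. With one reference expert the capacity can grow polynomially in $N$, so the capacity bounds do not give the rates above.

Feedback graphs~\cite{mannor11} and noisy side observations~\cite{wu15} also prescribe which actions are informative about which. On a large star, the feedback-graph rate is $T^{2/3}$~\cite{kocak23}. In our setting the leaves are forced to be somewhat informative about one another, which lowers the exponent to $3/5$.

We borrow several tools. Our confidence bounds are a martingale form of logarithmic smoothing~\cite{sakhi24}. The algorithm combines policy elimination~\cite{dudik11} with multiplicative weights~\cite{auer02}. Lemma~\ref{lem:coding} uses random coding with threshold decoding~\cite{shannon57}. The factor $\log N$ in the lower bounds comes from a second-moment argument for groups of experts, as in~\cite{chen23}.

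\section{Problem Setting and Definitions}
We use the protocol of~\cite{sen18}.

{\bf Stochastic Experts:} The learner knows $N\ge2$ conditional distributions $\pi_i(v|x)$ over a finite set of arms. In round $t$ a context $X_t$ is drawn from a fixed unknown law. The learner selects an expert $k(t)$, and an arm $V_t$ is drawn from $\pi_{k(t)}(\cdot|X_t)$. A reward $Y_t\in[0,1]$ is then drawn from a fixed unknown law given $(X_t,V_t)$. The learner observes $(X_t,V_t,Y_t)$. We write $P_i$ for the law of $(X,V)$ under expert $i$, $\EE_i$ for expectation under that expert, and $\mu_i=\EE_iY$.

{\bf Regret:} Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$ and $R(T)=\sum_{t\le T}\EE\Delta_{k(t)}$. An instance \emph{has gap $\Delta$} if $\Delta_i\ge\Delta$ for all experts but one. The value $\Delta=0$ imposes no restriction.

The symbols $c,C$ denote positive universal constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences.

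\subsection{Divergence Metrics}
\begin{definition}[\cite{sen17,sen18}]
The chi-square measure and the log-divergence are
\[
\sigma_{ij}^2=\EE_i\Big[\frac{\dd P_i}{\dd P_j}\Big],\qquad M_{ij}=\log\EE_i\exp\Big(\frac{\dd P_i}{\dd P_j}\Big).
\]
Both are infinite unless $P_i\ll P_j$.
\end{definition}
Jensen's inequality gives $\sigma_{ij}^2\le M_{ij}\le\sup\dd P_i/\dd P_j$. Both quantities are increasing functions of $f$-divergences. Hence they cannot increase when the same randomized map is applied to $P_i$ and $P_j$ (\emph{data processing}).

A \emph{budget} is a matrix $S\in[2,\infty]^{N\times N}$ together with a choice of one of the two divergences. A family of $N$ distributions \emph{obeys} $S$ if $\sigma^2_{ij}\le S_{ij}$ for all $i,j$, or respectively $M_{ij}\le S_{ij}$ for all $i,j$.

\begin{definition}\label{def:witness}
An \emph{$(n,\epsilon)$-witness} for $S$ is a family $Q_1,\dots,Q_N$ of distributions on $\{0,1,\dots,n\}$ that obeys $S$, together with indices $i_1,\dots,i_n$, called \emph{specialists}, such that
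\begin{equation}\label{eq:witness}
Q_{i_a}(a)\ge\epsilon,\qquad Q_{i_a}([n]\setminus\{a\})\le\epsilon/2\qquad\text{for all }a\in[n].
\end{equation}
Let $\epsilon_n$ be the largest $\epsilon$ for which a witness exists. For $\delta\in(0,1]$ let $\kappa(\delta)=\max\{n\epsilon_n:\epsilon_n\ge\delta\}$.
\end{definition}

The largest $\epsilon$ exists by compactness and lower semicontinuity. We record four facts.
\begin{itemize}
\item If $\epsilon>0$ the specialists are distinct. Thus $\epsilon_n=0$ for $n>N$, and $\kappa\le N$.
\item Merging the symbol $n$ into $0$ shows that $1=\epsilon_1\ge\epsilon_2\ge\cdots$.
\item The laws $(2/3,1/3)$ and $(1/3,2/3)$ have likelihood ratio at most $2$, so $\epsilon_2\ge2/3$.
\item Let $0<\epsilon'\le\epsilon$. Keep each symbol $a\in[n]$ with probability $\epsilon'/Q_{i_a}(a)$ and otherwise replace it by $0$. This gives an $(n,\epsilon')$-witness with $Q_{i_a}(a)=\epsilon'$ for all $a$. We call such a witness \emph{exact}.
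\end{itemize}

\section{A Meta-Algorithm}
Algorithm~\ref{alg:base} eliminates experts in blocks. Each block has a target accuracy $\delta$ and a smoothing level $U$. If the expert of round $t$ is drawn from a distribution $q_t$ determined by earlier rounds, we define
\begin{equation}\label{eq:w}
w_{t,i}=\frac{\pi_i(V_t|X_t)}{\sum_jq_t(j)\pi_j(V_t|X_t)}.
\end{equation}

\begin{algorithm}[h]
\caption{Elimination with horizon $T$}\label{alg:base}
\begin{algorithmic}[1]
\State Set $\cA=[N]$, $\delta=1/2$, $U=1$, $L=\log(3NT^2)$.
\Loop\ (stop after $T$ rounds)
\State Set $m=\lceil8UL/\delta\rceil$ and let $q_1$ be uniform on $\cA$.
\For{$t=1,\dots,m$}
\State Play an expert drawn from $q_t$, and set $q_{t+1}(i)\propto q_t(i)/(1+w_{t,i}/U)$.
\EndFor
\State Compute the intervals~\eqref{eq:ci} from this block, for $i\in\cA$.
\If{all of them have width at most $\delta$} \Comment{the block \emph{succeeds}}
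\State Remove all $i$ with $\overline\mu_i<\max_{j\in\cA}\underline\mu_j$, unless this empties $\cA$. Halve $\delta$.
\EndIf
\State Double $U$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:any} removes the dependence on the horizon. It commits to an expert, and uses the samples of that expert to keep checking the commitment. Neither algorithm needs the gap, the divergences or a graph.

\begin{algorithm}[h]
\caption{Anytime elimination with commitment}\label{alg:any}
\begin{algorithmic}[1]
\For{epochs $r=0,1,2,\dots$ of length $H_r=N^{2^r}$}
\State If the previous epoch certified an expert, play it throughout (so $q_t$ is a point mass).
\State Otherwise run Algorithm~\ref{alg:base} afresh with horizon $H_r$.
\State Compute~\eqref{eq:ci} for all $i\in[N]$ from this epoch, with $m=H_r$, $U=H_r^{1/4}$, $L=4\log H_r$.
\State If some $i$ has $\underline\mu_i>\overline\mu_j$ for all $j\ne i$, certify one such $i$.
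\EndFor
\end{algorithmic}
\end{algorithm}

\section{Estimators and Confidence Bounds}
{\bf Smoothed Estimator:} From $m$ rounds we form
\begin{equation}\label{eq:ci}
\underline\mu_i=\frac Um\Big[\sum_{t=1}^m\log\Big(1+\frac{w_{t,i}Y_t}U\Big)-L\Big],\qquad
\overline\mu_i=1-\frac Um\Big[\sum_{t=1}^m\log\Big(1+\frac{w_{t,i}(1-Y_t)}U\Big)-L\Big].
\end{equation}
The width of these intervals is governed by the following quantity. For a distribution $q$ on $[N]$ let $\bar P=\sum_jq_jP_j$, and let $w_i=\dd P_i/\dd\bar P$ when $q_i>0$. For $U\ge1$ put
\begin{equation}\label{eq:B}
B(U)=\sup_q\sum_iq_i\,\EE_i\Big[\frac{w_i}{U+w_i}\Big].
\end{equation}

{\bf Intuition:} The estimator discounts importance weights above $U$, and $B(U)$ bounds the resulting bias for an expert drawn from the sampling distribution. The update of $q_t$ favours experts whose weights have so far been small. This turns the bound for a typical expert into a bound for every active expert. If $B(U)$ is large, a random sample of experts can be told apart by their arms, and this produces a witness. Thus the same objects control the upper and lower bounds.

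\section{Theoretical Results}
Let $G$ be an undirected graph on the experts. It has \emph{radius at most $d$} if some vertex $o$ is within $d$ edges of all others. It has \emph{diameter at most $d$} if any two vertices are within $d$ edges. Diameter $1$ is the setting of~\cite{sen18}. Radius $1$ means that $G$ contains a spanning star, whose centre is the reference expert.

\begin{assumption}\label{as:chi}
For some $\sigma^2\ge2$, every edge $\{i,j\}$ of $G$ has $\sigma_{ij}^2,\sigma_{ji}^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:chi}
Fix $d\ge1$ and $\Delta\in(0,1]$. Consider either of the following classes of graphs, and put
\[
\Lambda=\begin{cases}
\min\big\{(\sigma^2/\Delta)^{2^d-2^{-d}},\ \sigma^{-2}(\sigma^2/\Delta)^{2^d}\big\}&\text{for radius at most }d,\\[2pt]
(\sigma^2/\Delta)^{2^d-1}&\text{for diameter at most }d.
\end{cases}
\]
$(i)$ Suppose Assumption~\ref{as:chi} holds for a graph in the class. On every instance with gap $\Delta$ and for every $T$, Algorithm~\ref{alg:any} has $R(T)\le C_d\Lambda\log(N\Lambda)$.

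$(ii)$ Suppose $\Delta\le c_d$, $N\ge\Lambda^{2d}$ and $T\ge\Lambda(\log N)/\Delta$. There are a graph in the class and $N$ experts satisfying Assumption~\ref{as:chi} such that every algorithm has $R(T)\ge c_d\Lambda\log N$ for some reward distribution with gap $\Delta$.
\end{theorem}

Under the conditions of $(ii)$ the two bounds agree up to a factor depending only on $d$. For one reference expert the rate is
\[
\Lambda_\star(\Delta)=\min\{(\sigma^2/\Delta)^{3/2},\ \sigma^2/\Delta^2\},
\]
and the first term is the smaller one when $\Delta\le\sigma^{-2}$. We now turn to the log-divergence.

\begin{assumption}\label{as:log}
For some $M\ge8$, every edge $\{i,j\}$ of $G$ has $M_{ij},M_{ji}\le M$.
\end{assumption}

\begin{theorem}\label{thm:log}
With Assumption~\ref{as:log} in place of Assumption~\ref{as:chi}, both parts of Theorem~\ref{thm:chi} hold for both classes of graphs with $\Lambda=M^d/\Delta$.
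\end{theorem}

The upper bounds in these theorems are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

For a budget $S$, let $R^*(S,\Delta,T)$ be the minimax regret over all instances that obey $S$ and have gap $\Delta$. Define
\[
\Psi(\Delta,T)=\sup_{\delta\in(0,1],\ \delta\ge\Delta}\min\Big\{\delta T,\ \frac{\kappa(\delta)}\delta\Big\}.
\]
For $\Delta>0$ and large $T$ this equals $\kappa(\Delta)/\Delta$, so $\kappa$ acts as an effective number of arms.

\begin{theorem}\label{thm:matrix}
For every budget $S$, in either divergence, and all $0\le\Delta\le1/48$ and $T\ge1$,
\[
c\,\Psi(32\Delta,T)\le R^*(S,\Delta,T)\le C\,\Psi(\Delta/2304,T)\log^3(NT).
\]
Algorithm~\ref{alg:base} attains the upper bound.
\end{theorem}

Appendix~\ref{app:matrix} proves this theorem and the next two corollaries. Let $S_G$ be the chi-square budget equal to $\sigma^2\ge2$ on the edges of $G$ and to $\infty$ elsewhere.

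\begin{corollary}\label{cor:free}
If $G$ is a star, $T\ge C\sigma^8\log N$ and $N\ge T^2$, then $R^*(S_G,0,T)=\Theta\big((\sigma^2T)^{3/5}(\log N)^{2/5}\big)$.
\end{corollary}

\begin{corollary}\label{cor:alpha}
Let $G$ have independence number $\alpha$, and let $0<\Delta\le2^{-10}$. Put
\[
g(n)=\min\{n,\ \sigma\sqrt n,\ \sigma^2n^{1/3}\},\qquad\Gamma=\min\{g(\alpha)/\Delta,\ \Lambda_\star(\Delta)\}.
\]
Then $c\min\{\Delta T,\Gamma\}\le R^*(S_G,\Delta,T)\le C(\sigma^2\alpha/\Delta)\log^3(NT)$. If $G$ is a star, the upper bound improves to $C\,\Gamma\log^3(NT)$.
\end{corollary}

So the $1/\Delta$ rate extends from complete graphs to graphs of bounded independence number. Once $\alpha\ge\Lambda_\star(\Delta)$, no graph allows long-run regret below $c\Lambda_\star(\Delta)$.

\begin{remark}
Our lower bounds need no contexts. They hold even if the learner knows the budget and the gap. All mean rewards in them are at least $1/3$, so the assumption $\mu_i\ge\gamma$ of~\cite{sen18} holds. They do rely on the rule that arms are drawn through experts.
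\end{remark}

\section{A Worked Example}
We explain the exponent $3/2$ informally, taking $\sigma$ constant. Give each of $n$ specialists a private arm, which it draws with probability $\epsilon$. The chi-square bound forces the reference to draw each private arm with probability about $\epsilon^2$, hence some private arm with probability $n\epsilon^2$. The bound in the other direction then forces every specialist to spread mass $(n\epsilon^2)^2$ over the private arms. This second-hand leakage is no larger than the specialist's own mass as long as
\[
n^2\epsilon^4\lesssim\epsilon,\qquad\text{that is,}\qquad n\lesssim\epsilon^{-3/2}.
\]
Now take $\epsilon\approx\Delta$, make one private arm better by a constant, and give the reference a constant gap. Each draw of a private arm costs at least constant regret on average, so finding the good arm costs about $n\approx\Delta^{-3/2}$.

If every pair of specialists has its own intermediary, the masses are squared before they are added. The condition becomes $n\epsilon^4\lesssim\epsilon$, which gives the exponent $3$ for diameter $2$.

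\subsection*{Conclusion}
We have found the optimal regret when only some pairs of stochastic experts are known to be close. The chi-square divergence loses a power of the gap with each intermediary, while the log-divergence loses only a factor depending on $M$. It remains open to remove the logarithmic factors in Theorem~\ref{thm:matrix} and to treat budgets with entries close to $1$.

\begin{thebibliography}{99}\small
\bibitem{amortila24} P. Amortila, D. J. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.
\bibitem{auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{cb24} N. Cesa-Bianchi, K. Eldowa, E. Esposito, J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.
\bibitem{chase25} Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
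\bibitem{chen23} H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. arXiv:2307.07264, 2023.
\bibitem{dudik11} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. \emph{UAI}, 2011.
\bibitem{eldowa24} K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. \emph{JMLR} 25, 2024.
\bibitem{kocak23} T. Koc\'ak, A. Carpentier. Online learning with feedback graphs: the true shape of regret. \emph{ICML}, 2023.
\bibitem{mannor11} S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem{metelli21} A. M. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. \emph{AAAI}, 2021.
\bibitem{papini19} M. Papini, A. M. Metelli, L. Lupo, M. Restelli. Optimistic policy optimization via multiple importance sampling. \emph{ICML}, 2019.
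\bibitem{sakhi24} O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}, 2024.
\bibitem{sen17} R. Sen, K. Shanmugam, A. G. Dimakis, S. Shakkottai. Identifying best interventions through online importance sampling. \emph{ICML}, 2017.
\bibitem{sen18} R. Sen, K. Shanmugam, N. Sharma, S. Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737.
\bibitem{shannon57} C. E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1957.
\bibitem{sharma21} N. Sharma, R. Sen, S. Basu, K. Shanmugam, S. Shakkottai. Bandits with stochastic experts: constant regret, empirical experts and episodes. arXiv:2107.03263.
\bibitem{wu15} Y. Wu, A. Gy\"orgy, C. Szepesv\'ari. Online learning with Gaussian payoffs and side observations. \emph{NeurIPS}, 2015.
\end{thebibliography}

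\appendix

\section{Smoothed Estimator}
We first bound the regret of both algorithms in terms of $B$.

\begin{lemma}\label{lem:ci}
Fix $m$, $U\ge1$ and $L\ge\log N$.

$(a)$ For any predictable $q_t$ and any $i$, we have $\underline\mu_i\le\mu_i\le\overline\mu_i$ with probability at least $1-2e^{-L}$. Moreover,
\begin{equation}\label{eq:width}
\overline\mu_i-\underline\mu_i\le1-\frac Um\sum_t\log(1+w_{t,i}/U)+\frac{2UL}m.
\end{equation}
$(b)$ In a block of Algorithm~\ref{alg:base}, with probability at least $1-e^{-L}$, all active experts have width at most $2B(U)+4UL/m$.
\end{lemma}
\begin{proof}
$(a)$ Given the past, $w_{t,i}Y_t$ has mean at most $\mu_i$. Hence $\prod_t(1+w_{t,i}Y_t/U)e^{-\mu_i/U}$ has mean at most $1$, and Markov's inequality gives $\PP(\underline\mu_i>\mu_i)\le e^{-L}$. The same argument applies to $1-Y_t$. Inequality~\eqref{eq:width} follows from $(1+xy)(1+x(1-y))\ge1+x$ for $y\in[0,1]$.

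$(b)$ We have $\sum_iq_t(i)w_{t,i}=1$. Therefore $b_t:=\sum_iq_t(i)w_{t,i}^2/(U+w_{t,i})$ lies in $[0,1]$. By a change of measure, its conditional mean is at most $B(U)$. So $e^{b_t}$ has conditional mean at most $e^{2B(U)}$, and $\sum_tb_t\le2mB(U)+L$ with probability at least $1-e^{-L}$.

Let $\Phi_t=\sum_{i\in\cA}\prod_{t'\le t}(1+w_{t',i}/U)^{-1}$. The identity $\frac U{U+w}=1-\frac wU+\frac{w^2}{U(U+w)}$ gives
\[
\Phi_t/\Phi_{t-1}=1-(1-b_t)/U\le e^{-(1-b_t)/U}.
\]
Since $\Phi_0\le N$, every $i\in\cA$ satisfies $U\sum_t\log(1+w_{t,i}/U)\ge m-\sum_tb_t-U\log N$. Substitute this in~\eqref{eq:width}.
\end{proof}

\begin{lemma}\label{lem:base}
Let $\Delta\in(0,1]$ and $U_*\ge1$ satisfy $B(U_*)\le\Delta/16$. On any instance, Algorithm~\ref{alg:base} has
\[
R(T)\le144\,U_*\log(3NT^2)+1+T\max\{\Delta_i:\Delta_i<\Delta\}.
\]
\end{lemma}
\begin{proof}
There are at most $T$ blocks. The conclusions of Lemma~\ref{lem:ci} hold in all completed blocks except with probability $T(2N+1)e^{-L}\le1/T$, and the exception contributes at most $1$. Assume that they hold.

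An optimal expert is then never removed. The survivors of a successful block have $\Delta_i\le2\delta$. So a block with parameters $(\delta,U)$ plays only experts with $\Delta_i\le4\delta$, and it costs at most $4\delta\cdot9UL/\delta=36UL$.

Put $\delta_*=\Delta/4$ and call a block \emph{early} if $\delta\ge\delta_*$. The function $B(U)$ is nonincreasing and $UB(U)$ is nondecreasing. Hence an early block with $U\delta\ge U_*\delta_*$ has
\[
B(U)\le B(U_*)\max\{1,U_*/U\}\le\delta/4,
\]
and it succeeds if completed.

The product $U\delta$ is unchanged by a success and doubled by a failure. It starts at $1/2$. This is less than $U_*\delta_*$, because a point mass $q$ shows that $B(U_*)\ge1/(U_*+1)$. So all early blocks have $U\delta\le2U_*\delta_*$, and hence $U\le2U_*$. As $U$ doubles after each block, the early blocks cost at most $144U_*L$ in total. The other blocks play only experts with $\Delta_i<\Delta$.
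\end{proof}

\begin{lemma}\label{lem:any}
Suppose the instance has gap $\Delta>0$ and $B(U_*)\le\Delta/16$. Suppose also that, for some $s\ge2$ and $D\ge2$,
\begin{equation}\label{eq:hop}
P_j(A)/s\ge(P_i(A)/s)^D
\end{equation}
for all $i,j$ and all events $A$. Then Algorithm~\ref{alg:any} has $R(T)\le CDU_*\log(Ns/\Delta)$ for every $T$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:hop} remains true with any mixture $\bar P$ in place of $P_j$. So $w_i=\dd P_i/\dd\bar P$ exists for every $i$. Take $A=\{w_i>u\}$, for which $\bar P(A)\le P_i(A)/u$. We obtain $P_i(w_i>u)\le su^{-1/(D-1)}$. The choice $u=U^{1-1/D}$ gives
\[
\EE_i[w_i/(U+w_i)]\le u/U+P_i(w_i>u)\le2sU^{-1/D}.
\]
Thus $\xi_t=Uw_{t,i}/(U+w_{t,i})\in[0,U]$ has conditional mean at least $1-2sU^{-1/D}$. Also $\xi_t\le U\log(1+w_{t,i}/U)$.

Consider an epoch of length $H$. Apply Lemma~\ref{lem:ci}$(a)$, and apply the Azuma--Hoeffding inequality to $\xi_t$. Except with probability $3Ne^{-L}\le3H^{-3}$, all intervals computed at its end are valid and have width at most
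\[
2sU^{-1/D}+U\sqrt{L/H}+2UL/H\le CsH^{-1/(4D)}.
\]
The next epoch has length $H^2$, so the exceptions cost at most $3\sum_rH_r^{-1}\le3$ in total.

Outside the exceptions, only the best expert can be certified. It is certified whenever $H\ge H_*:=(3Cs/\Delta)^{4D}$, since the widths are then below $\Delta/2$. The remaining regret comes from runs of Algorithm~\ref{alg:base} with $H_r\le\max\{N,H_*^2\}$. Each costs at most $CU_*\log H_r$ by Lemma~\ref{lem:base}, and $\log H_r$ doubles with $r$. Summing proves the lemma.
\end{proof}

\section{Upper Bounds}\label{app:upper}
The next lemma bounds $B$ in terms of witnesses.

\begin{lemma}\label{lem:coding}
If the experts obey $S$, then $B(U)\le\frac{36}U\sum_{n\le U}\epsilon_n\log(eU/n)$ for all $U\ge1$.
\end{lemma}
\begin{proof}
Fix $q$ and $u\ge1$, and consider only indices with $q_i>0$. Let $A_i=\{w_i>u\}$ and $p_i=P_i(A_i)$, so that $\bar P(A_i)\le p_i/u$. For $p\in(0,1)$ let $J=\{i:p_i>p\}$, $\beta(p)=q(J)$ and $n=\lfloor u\beta(p)/12\rfloor$. We claim that $\epsilon_n\ge2p/3$ if $n\ge1$.

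For $i\in J$ define $\phi_i=(p/p_i)\mathbf 1_{A_i}\in[0,1]$. Then $\EE_i\phi_i=p$ and
\[
\sum_{j\in J}\frac{q_j}{\beta(p)}\EE_j\phi_i\le\frac p{u\beta(p)}.
\]
Draw $i_1,\dots,i_{2n}$ independently from $q(\cdot|J)$. For each $a$, the sum $\sum_{a'\ne a}\EE_{i_a}\phi_{i_{a'}}$ has mean at most $p/6$. So for some draw the average of these sums is at most $p/6$, and at least $n$ of them are at most $p/3$. Keep $n$ such indices and relabel them $i_1,\dots,i_n$.

Given $(x,v)$, toss $n$ independent coins with head probabilities $\phi_{i_a}(x,v)$. Output $a$ if coin $a$ is the only head, and output $0$ otherwise. Let $Q_j$ be the law of the output under $P_j$, for $j\in[N]$. This family obeys $S$ by data processing. Under $P_{i_a}$, coin $a$ is a head with probability $p$, and some other coin is a head with probability at most $p/3$. Hence $Q_{i_a}(a)\ge2p/3$ and $Q_{i_a}([n]\setminus\{a\})\le p/3$, which proves the claim.

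Let $\nu(\epsilon)=\#\{n:\epsilon_n\ge\epsilon\}$, which is at least $1$ for $\epsilon\le1$. The claim gives $u\beta(p)\le24\nu(2p/3)$. Trivially also $u\beta(p)\le24\lfloor u\rfloor$. Therefore
\[
\sum_iq_iP_i(w_i>u)=\int_0^1\beta(p)\,\dd p\le\frac{36}u\int_0^1\min\{\lfloor u\rfloor,\nu(\epsilon)\}\,\dd\epsilon=\frac{36}u\sum_{n\le u}\epsilon_n.
\]
Integrating over $u\in[1,U]$ gives $\sum_iq_i\EE_i\min\{w_i,U\}\le1+36\sum_{n\le U}\epsilon_n\log(U/n)$. The lemma follows from $w/(U+w)\le\min\{w,U\}/U$ and $\epsilon_1=1$.
\end{proof}

If $\sigma^2_{ij}\le s$, the Cauchy--Schwarz inequality gives $P_i(A)^2\le sP_j(A)$. Iterate this along a path whose edges have chi-square measure at most $s$. We get
\begin{equation}\label{eq:chain}
P_j(A)/s\ge(P_i(A)/s)^{2^\ell}\qquad\text{if $i$ and $j$ are within $\ell$ edges.}
\end{equation}
The same holds for a witness. Under either assumption, for either class of graphs, \eqref{eq:hop} therefore holds with $D=4^d$ and with $s=\sigma^2$ or $s=M$ respectively. In every case $\Lambda\ge s/\Delta$. By Lemma~\ref{lem:any}, it is enough to find $U_*\le C_d\Lambda$ with $B(U_*)\le\Delta/16$.

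\begin{proof}[Proof of Theorem~\ref{thm:chi}$(i)$]
Write $s=\sigma^2$ and $D=2^d$. For diameter $1$, convexity of $x\mapsto1/x$ gives $\EE_iw_i\le s$. So $B(U)\le s/U$, which suffices.

In the other cases take an $(n,\epsilon)$-witness for $S_G$ with $\epsilon>0$, and put $x=\epsilon/s<1$. For diameter at most $d$, apply~\eqref{eq:chain} to each symbol:
\[
x/2\ge Q_{i_1}([n]\setminus\{1\})/s\ge(n-1)x^D.
\]
Hence $n\le2x^{-(D-1)}$.

For radius at most $d$, \eqref{eq:chain} gives $Q_o(a)/s\ge x^D$ for each $a\in[n]$. In particular $nsx^D\le1$. Now apply~\eqref{eq:chain} from $o$ to $i_1$, with the whole set $[n]\setminus\{1\}$. This gives $x/2\ge((n-1)x^D)^D$. Hence
\begin{equation}\label{eq:radius}
n\le\min\{2x^{-(D-1/D)},\ x^{-D}/s\}.
\end{equation}

These three bounds give $\epsilon_n\le\beta n^{-1/\theta}$ for all $n$, with $(\beta,\theta)$ equal to $(2s,D-1)$, $(2s,D-1/D)$ and $(s^{1-1/D},D)$ respectively. In each case $\theta\ge3/2$. By Lemma~\ref{lem:coding},
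\[
B(U)\le\frac{36\beta}U\int_0^Uz^{-1/\theta}\log(eU/z)\,\dd z\le432\,\beta\,U^{-1/\theta}.
\]
So $U_*=(6912\beta/\Delta)^\theta$ works. For the radius we take the smaller of the two values. In both cases $U_*\le C_d\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}, upper bound]
It suffices to treat radius at most $d$. Let $\{i,j\}$ be an edge and $p=P_i(A)>0$. Jensen's inequality for $x\mapsto xe^x$ under $P_j(\cdot|A)$ gives $e^M\ge p\exp(p/P_j(A))$. So $P_j(A)\ge p/\lambda$, where $\lambda=M+\log(1/p)$. It follows that $M+\log(1/P_j(A))\le\lambda+\log\lambda\le2\lambda$. By induction, $P_j(A)\ge p/(2^\ell\lambda)^\ell$ whenever $j$ is within $\ell$ edges of $i$.

This inequality also holds for any mixture $Q$ of such $P_j$. Applying it to the level sets of $\dd P_i/\dd Q$ gives
\begin{equation}\label{eq:tail}
P_i\Big(\frac{\dd P_i}{\dd Q}>\big(2^\ell(M+z)\big)^\ell\Big)\le e^{-z}\qquad(z\ge0).
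\end{equation}
With $\ell=2d$ and $Q=\bar P$, \eqref{eq:tail} yields $\EE_iw_i^2\le C_dM^{4d}$. Let $F=(2^d(4d+1)M)^d$. With $\ell=d$, $Q=P_o$ and $z=4dM$, it yields $P_i(\dd P_i/\dd P_o>F)\le M^{-4d}$. Split $\EE_iw_i$ according to this event and use Cauchy--Schwarz:
\[
\sum_iq_i\EE_iw_i\le F\,\EE_o\Big[\sum_iq_iw_i\Big]+C_d=F+C_d.
\]
Thus $B(U)\le C_dM^d/U$, and $U_*=C_dM^d/\Delta$ works.
\end{proof}

\section{Lower Bounds}\label{app:lower}
There are no contexts in this section. We begin with a testing lemma.

\begin{lemma}\label{lem:test}
Let $n\ge2$, $m\ge1$, $\epsilon\in(0,1]$, $\eta\in(0,1/2]$ and $\Delta>0$. Partition the experts into $G_0,\dots,G_n$. Let $A_1,\dots,A_n$ be disjoint sets of arms with union $A$, and let $z_1,\dots,z_m:A\to\{\pm1\}$. In a base instance, all arms of $A$ have Bernoulli$(1/2)$ rewards. Instance $(a,b)\in[n]\times[m]$ differs only in that each $v\in A_a$ has Bernoulli$(1/2+\eta z_b(v))$ rewards. Suppose that:

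$(a)$ $\pi_j(A)\le\epsilon$ for all $j\notin G_0$;

$(b)$ $\sum_{v\in A_a}\pi_j(v)z_b(v)z_{b'}(v)=0$ for all $j$, $a$ and $b\ne b'$;

$(c)$ in instance $(a,b)$, $\Delta_j\ge\Delta$ for $j\notin G_a$, and $\Delta_j\ge\Delta/\epsilon$ for $j\in G_0$.

Then every algorithm has $R(T)\ge c\Delta\min\{T,\ n\log(2m)/(\epsilon\eta^2)\}$ on some instance $(a,b)$.
\end{lemma}
\begin{proof}
Let $\PP_0$ and $\EE_0$ refer to the base instance. Put
\[
\ell=\frac{\log(1+m/4)}{4\eta^2},\qquad H=\min\Big\{T,\ 1+\Big\lfloor\frac{n\ell}{16\epsilon}\Big\rfloor\Big\}.
\]
Stop as soon as $H$ selections have been made, or more than $\epsilon(H-1)$ selections have fallen in $G_0$. The arm of the stopping round is not drawn.

Let $F_a$ be the event that the second stopping condition occurs, or that at least $H/2$ selections fall outside $G_a$. Under the second condition, at least $\max\{1,\epsilon(H-1)\}\ge\epsilon H/2$ selections lie in $G_0$. So by $(c)$, on $F_a$ the gaps of the selected experts in instance $(a,b)$ sum to at least $\Delta H/2$. On any history, at most one of the events $F_a$ fails.

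Let $Z_a$ count the draws from $A_a$ before stopping. By $(a)$, $\EE_0\sum_aZ_a\le2\epsilon(H-1)\le n\ell/8$. Put $E_a=F_a\cap\{Z_a\le\ell\}$. By Markov's inequality and averaging, some $a$ has $\PP_0(E_a)\ge1-1/n-1/8\ge3/8$. Fix this $a$.

Stop also at any draw that makes the count of draws from $A_a$ exceed $\ell$, before its reward is shown. The stopped history, including the algorithm's random seed, determines $E_a$. It contains at most $\ell$ rewards from $A_a$. Its likelihood ratio in instance $(a,b)$ with respect to $\PP_0$ is
\[
L_b=\prod\big(1+2\eta z_b(V_t)(2Y_t-1)\big),
\]
where the product runs over those rewards.

For $b\ne b'$, condition $(b)$ makes the running value of $L_bL_{b'}$ a martingale, so $\EE_0L_bL_{b'}=1$. Each factor of $L_b^2$ has conditional mean $1+4\eta^2$, so $\EE_0L_b^2\le e^{4\eta^2\ell}=1+m/4$. Therefore $m^{-1}\sum_bL_b$ has variance at most $1/4$. The mixture over $b$ of the stopped laws is thus within total variation $1/4$ of the stopped base law.

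It follows that $E_a$ has probability at least $1/8$ in some instance $(a,b)$. The regret there is at least $\Delta H/16$, and $\log(1+m/4)\ge c\log(2m)$.
\end{proof}

We use two extra arms to make non-specialists costly. They have deterministic rewards $1$ and $0$. Let $\rho_j$ be the distribution on them that equals $(2/3,1/3)$ for a specialist or a copy of one, and $(1/3,2/3)$ otherwise. These laws have likelihood ratio at most $2$ and chi-square measure at most $3/2$. The arm $0$ always has Bernoulli$(1/2)$ rewards.

\begin{lemma}\label{lem:clone}
Let a graph on $N_0\le N$ vertices carry distributions $Q_j$ satisfying~\eqref{eq:witness}, with $2\le n<N_0$ and $\epsilon\ge48\Delta>0$. Suppose that, in both directions on every edge, the chi-square measure is at most $\sigma^2$ (respectively, the likelihood ratio is at most $M/2$). Then there are $N$ experts satisfying Assumption~\ref{as:chi} (respectively, Assumption~\ref{as:log}) on a graph of no larger radius and diameter, such that every algorithm has
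\[
R(T)\ge c\min\Big\{\Delta T,\ \frac{n\epsilon}\Delta\log\frac N{N_0}\Big\}
\]
on some instance with gap $\Delta$.
\end{lemma}
\begin{proof}
Make the witness exact, which preserves the conditions on the edges. Let $m=\lfloor N/N_0\rfloor$. Replace each specialist $i_a$ by a set $G_a$ of $m$ copies. Add copies of one non-specialist until there are $N$ vertices, and let $G_0$ consist of all non-specialists. Copies of one vertex are joined to each other and to the copies of its neighbours. This increases neither the radius nor the diameter.

Split each symbol $a\in[n]$ into the arms $A_a=\{a\}\times\{\pm1\}^m$, and let $z_b$ be the $b$-th sign. Let $Q'_j$ spread the mass $Q_j(a)$ uniformly over $A_a$, with one exception: the $b$-th copy of $i_a$ multiplies its probabilities on $A_a$ by $1+z_b/3$. Define $\pi_j=\frac18Q'_j+\frac78\rho_j$.

The multipliers lie in $[2/3,4/3]$. In the first case each edge has chi-square measure at most $\frac18\cdot\frac83\sigma^2+\frac78\cdot\frac32\le\sigma^2$. In the second case each edge has likelihood ratio at most $M$, and hence log-divergence at most $M$.

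Apply Lemma~\ref{lem:test} with $\eta=24\Delta/\epsilon\le1/2$. Condition $(a)$ follows from exactness and~\eqref{eq:witness}. For $(b)$, under any expert and given $A_a$, the signs are independent and at most one has nonzero mean. For $(c)$, instance $(a,b)$ changes only the mean of the $b$-th copy of $i_a$, which rises by $\epsilon\eta/24=\Delta$. All other copies of specialists then have gap $\Delta$. Non-specialists have gap at least $7/24\ge\Delta/\epsilon$. Finally, $2m\ge N/N_0$.
\end{proof}

It remains to construct the witnesses. Write $s=\sigma^2$ and $D=2^d$, and let $0<x\le1/s$. Suppose that positive weight vectors $W_j$ on $[n]$ satisfy, for some $\beta\ge1$,
\begin{equation}\label{eq:weights}
\sum_v\frac{W_i(v)^2}{W_j(v)}\le\beta\ \text{ for adjacent }i,j,\qquad
\sum_vW_j(v)\le\frac\beta s,\qquad
W_{i_a}(a)\ge x,\qquad
\sum_{v\ne a}W_{i_a}(v)\le\frac x2.
\end{equation}
Set $Q_j=sW_j/(4\beta)$ on $[n]$ and put the remaining mass, at least $3/4$, on $0$. Every edge then has chi-square measure at most $s/4+4/3\le s$. So we obtain an $(n,sx/(4\beta))$-witness.

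{\bf The Spider (radius $d$):} Let $n\le\min\{x^{-(D-1/D)}/2,\ x^{-D}/s\}$ and put $y=nx^D$. Then $y\le1/s$ and $y^D\le x/4$. The graph has a centre $o$ and, for each $a\in[n]$, a path $(a,0),(a,1),\dots,(a,d-1),o$. Define
\[
W_{a,l}(v)=x^{2^l}\mathbf 1\{v=a\}+\frac{y^{2^{d-l}}}n\quad(0\le l\le d),\qquad W_o(v)=\frac yn=x^D.
\]
Use $\frac{(u+u')^2}{w+w'}\le\frac{u^2}w+\frac{u'^2}{w'}$ to treat the two terms of $W_{a,l}$ separately. Between consecutive values of $l$, the mass of each term is squared in one direction and stays below $1$. So each term contributes at most $1$ to the first sum in~\eqref{eq:weights}, in either direction. Since $W_o\le W_{a,d}\le2W_o$, that sum is at most $4$ on the edges at $o$. Each total mass is at most $x+y\le2/s$. Thus~\eqref{eq:weights} holds with $\beta=4$ and $i_a=(a,0)$.

{\bf The Lattice (diameter $d$):} Let $n\le x^{-(D-1)}/2$. The vertices are the $h\in\mathbb Z_{\ge0}^n$ with $\|h\|_1\le d$, and two are adjacent if $\|h-h'\|_\infty=1$. The coordinatewise floors $\lfloor h+t(h'-h)/d\rfloor$, for $t=0,\dots,d$, are vertices, and consecutive ones are equal or adjacent. So the diameter is at most $d$. Define
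\[
W_h(v)=x^{2^{d-h_v}}.
\]
For adjacent $h,h'$, the coordinates with $h_v=0$ contribute at most $nx^D\le x/2$ to $\sum_vW_h(v)^2/W_{h'}(v)$. There are at most $d$ other coordinates. Each contributes at most $1$, because $W_{h'}(v)\ge W_h(v)^2$. Each total mass is at most $dx+x/2$. Thus~\eqref{eq:weights} holds with $\beta=d+1$ and $i_a=d\,e_a$, where $e_a$ is the $a$-th unit vector.

Both graphs have more than $n$ and at most $(n+1)^d$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:chi}$(ii)$]
Use the spider or the lattice with $x=192\beta\Delta/s$, so that $\epsilon=48\Delta$. Take the largest permitted $n$. Since $\Lambda\ge1/\Delta$, for sufficiently small $\Delta$ (depending only on $d$) we have $x\le1/s$, $n\ge2$ and $c_d\Lambda\le n\le\Lambda-1$. Then $N_0\le\Lambda^d\le\sqrt N$. Lemma~\ref{lem:clone} gives $R(T)\ge c_d\min\{\Delta T,\Lambda\log N\}=c_d\Lambda\log N$.
\end{proof}

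\begin{proof}[Proof of Theorem~\ref{thm:log}, lower bound]
Use the lattice graph, which belongs to both classes, with $n=\lfloor(M/2)^d/2\rfloor\ge2$. Set
\[
Q_h(v)=\frac{(2/M)^{d-h_v}}{2d+1}\qquad(v\in[n]).
\]
These masses sum to at most $1/2$, and we put the rest on $0$. Likelihood ratios on edges are at most $M/2$. Condition~\eqref{eq:witness} holds with $i_a=d\,e_a$ and $\epsilon=1/(2d+1)$. Again $N_0\le\Lambda^d\le\sqrt N$, and Lemma~\ref{lem:clone} gives $R(T)\ge c_d\Lambda\log N$.
\end{proof}

\section{Arbitrary Budgets}\label{app:matrix}
\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
\emph{Lower bound.} Take $\delta>0$ with $\delta\ge32\Delta$, and $n$ with $\epsilon:=\epsilon_n\ge\delta$. We must show that $R^*\ge c\min\{\delta T,n\epsilon/\delta\}$. If $n=1$, replace $(n,\delta)$ by $(2,\min\{\delta,2/3\})$, which loses only a constant. So assume $n\ge2$.

Take an exact $(n,\epsilon)$-witness and set $\pi_j=\frac12Q_j+\frac12\rho_j$. The quantities $\sigma_{ij}^2$ and $e^{M_{ij}}$ are the averages of their values for $(Q_i,Q_j)$ and $(\rho_i,\rho_j)$. As $S_{ij}\ge2$, these experts obey $S$.

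Apply Lemma~\ref{lem:test} with $m=1$, $z_1\equiv1$, $A_a=\{a\}$, $G_a=\{i_a\}$ and $\eta=\delta/(8\epsilon)\le1/8$. Specialists have $\pi_j(A)\le3\epsilon/4$. In instance $(a,1)$, the specialists other than $i_a$ have gap at least $\epsilon\eta/4=\delta/32$. Non-specialists have gap at least $1/6-1/16\ge\delta/(32\epsilon)$. So the lemma applies with gap $\delta/32\ge\Delta$, and it gives the required bound.

\emph{Upper bound.} Let $c_0=1/2304$, $\Psi=\Psi(c_0\Delta,T)\ge1$ and $\delta=\max\{c_0\Delta,2\Psi/T\}$. If $\delta>c_0$, then $R(T)\le T\le2\Psi/c_0$. Otherwise, $\delta T>\Psi$ forces $\kappa(\delta)/\delta\le\Psi$.

We have $\epsilon_n\le\delta+\kappa(\delta)/n$ for $n\le N$, and $\epsilon_n=0$ for $n>N$. Also $\sum_{n\le U}\log(eU/n)\le2U$. So Lemma~\ref{lem:coding} gives
\[
B(U)\le72\delta+36\,\kappa(\delta)\log(eN)\log(eU)/U.
\]
Since $\kappa(\delta)\le N$ and $\delta\ge1/T$, some $U_*\le C\Psi\log^2(NT)$ has $B(U_*)\le144\delta=(\delta/c_0)/16$. Apply Lemma~\ref{lem:base} with $\delta/c_0$ in place of $\Delta$. Its last term vanishes if $\delta=c_0\Delta$, and otherwise is at most $2\Psi/c_0$.
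\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Put $\Delta=(\sigma^3\log N/T)^{2/5}$. The condition on $T$ makes $\sigma^2\Delta$ smaller than any prescribed constant. So $\Lambda_\star(\Delta)=(\sigma^2/\Delta)^{3/2}$ and
\[
\Lambda_\star(\Delta)\log N=\Delta T=(\sigma^2T)^{3/5}(\log N)^{2/5}.
\]
In particular $N\ge T^2\ge\Lambda_\star(\Delta)^2$. Theorem~\ref{thm:chi}$(ii)$ gives the lower bound, since a graph of radius $1$ contains a spanning star. For the upper bound, use Lemma~\ref{lem:base} with the value $U_*\le C\Lambda_\star(\Delta)$ found in Appendix~\ref{app:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
For $n\le\alpha$, take the spider with $d=1$. Assign its leaf distributions to an independent set of size $n$, and its central distribution to all other vertices. This family obeys $S_G$. The largest permitted $x$ gives $\epsilon_n\ge g(n)/(32n)$.

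Take $n=\min\{\alpha,\lfloor\Lambda_\star(2^{10}\Delta)\rfloor\}$. Then $\epsilon_n\ge32\Delta$ and $n\epsilon_n/\Delta\ge c\Gamma$. The lower bound follows from Theorem~\ref{thm:matrix}.

Next consider any $(n,\epsilon)$-witness with $\epsilon>0$. By the greedy bound for independent sets, some specialist $i_a$ is adjacent to at least $n/\alpha-1$ others. Each such neighbour $i_v$ forces $Q_{i_a}(v)\ge\epsilon^2/\sigma^2$. Hence $(n/\alpha-1)\epsilon^2/\sigma^2\le\epsilon/2$, which gives $n\epsilon\le\sigma^2\alpha$.

For a star, \eqref{eq:radius} gives $n\epsilon_n\le2g(n)$ and $n\le2\Lambda_\star(\epsilon_n)$. Since $\epsilon\Lambda_\star(\epsilon)$ is decreasing,
\[
\kappa(\delta)/\delta\le2\min\{g(N)/\delta,\ \Lambda_\star(\delta)\},
\]
and here $\alpha=N-1$. Both upper bounds now follow from Theorem~\ref{thm:matrix} and $\Psi(\delta,T)\le\kappa(\delta)/\delta$.
\end{proof}

\end{document}
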